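# Scalable Exact $p$-Order Transport for Unbalanced Measures on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport on a tree has a closed form when the ground cost is the distance. Le, Nguyen and Fukumizu (2023) left open whether fast computation remains possible for the $p$-th power of the distance, $p>1$, and introduced unbalanced Sobolev transport as a substitute. We show that the transport problem itself can be solved quickly. For polynomially bounded integer data and every fixed integer $p$, we compute the $p$-order Wasserstein distance and the $p$-order entropy partial transport *exactly*, together with an optimal plan. This takes time $n^{1+o(1)}$ on trees and graphs of bounded treewidth, and $n^{3/2+o(1)}$ on planar graphs and on all sparse unweighted graphs. The same bounds hold at high accuracy for real $p$ and for general convex entropies, including Kullback–Leibler. We also prove converse results for every rational $p>1$. On trees the problem is equivalent to general minimum-cost flow. On planar graphs it contains negative triangle detection. On sparse graphs our exponent is optimal under the $k$-cycle hypothesis.

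## 1 INTRODUCTION

Optimal transport (OT) compares measures through the geometry of their supports. Its unbalanced versions allow the total masses to differ. They include partial transport (Caffarelli and McCann, 2010), entropy transport (Liero et al., 2018) and entropy partial transport (EPT) (Le and Nguyen, 2021). All of these problems involve a cost for every pair of supports, so generic solvers need quadratic time.

When the supports lie on a graph and the cost is the graph metric, this obstacle disappears. On a tree, OT has a closed form (see Le et al., 2019), and unbalanced versions can be solved in near-linear time (Sato et al., 2020). On any graph, the problem is a minimum-cost flow along the edges, which takes almost-linear time (Chen et al., 2022; van den Brand et al., 2023).

These results depend on the cost being additive along paths, which fails for every order $p>1$. Le, Nguyen and Fukumizu (2023, §3) point out that no extension of the fast methods to $p>1$ is known, even on a tree. They therefore change the distance: their $p$-order unbalanced Sobolev transport (UST) has a closed form, but it is not the $p$-order transport cost. To our knowledge, the best exact bound for that cost on a tree with general masses has remained quadratic.

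We keep the original transport problem and make three contributions.

- We solve $p$-order transport, balanced or unbalanced, in time almost linear in the size of a *hub labeling* of the graph. On trees this gives almost-linear time and answers the question above.
- We obtain subquadratic algorithms for planar graphs, for graphs excluding a fixed minor, and for *all* sparse graphs with small integer edge lengths.
- We give reductions in the opposite direction. In particular, transport on trees is *equivalent to minimum-cost flow* on arbitrary networks.

The table summarizes the results for $n$ nodes and polynomially bounded integer data.

| Graphs | Time | Converse for $p>1$ |
|---|---|---|
| trees, bounded treewidth | $n^{1+o(1)}$ | equivalent to minimum-cost flow |
| planar, excluded minor | $n^{3/2+o(1)}$ | contains negative triangle on $\Theta(\sqrt n)$ nodes |
| $O(n)$ edges, lengths at most $n^{\xi}$, $0\le\xi\le1$ | $n^{(3+\xi)/2+o(1)}$, randomized | optimal under the $k$-cycle hypothesis |

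We fix notation in §2 and formulate the transport problem and its dual in §3. The algorithm is in §4, the converse results are in §5, and §6 concludes. All proofs are in Appendix §A.

## 2 PRELIMINARIES

Let $\mathbb G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, positive integer edge lengths $w_e\le w_{\max}$, and graph metric $d_{\mathbb G}$. The measures $\mu,\nu$ put positive integer masses on nonempty node sets $X,Y$. We treat $X$ and $Y$ as disjoint copies, even if they share nodes. Rational data with a common denominator can be rescaled, and supports inside edges are handled by subdivision.

For equal total masses, $\mathcal W_p^p(\mu,\nu)$ is the minimum of $\sum d_{\mathbb G}(x,y)^p\gamma_{xy}$ over plans $\gamma\ge0$ with marginals $\mu,\nu$. The notation $\tilde O$ hides factors polylogarithmic in the size of an instance and in the magnitude of its numbers.

**Definition 2.1 (Labeling).** Let $\Delta\ge0$ be an integer. A *$\Delta$-labeling* assigns to each node $x$ a set of hubs $H(x)\subset V$ and integers $\ell(x,z)\ge d_{\mathbb G}(x,z)$ for $z\in H(x)$. Whenever $d_{\mathbb G}(x,y)\ge\Delta$, some $z\in H(x)\cap H(y)$ must satisfy
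$$\ell(x,z)+\ell(y,z)=d_{\mathbb G}(x,y).$$
Its *size* for the supports $X,Y$ is
$$L\triangleq\Delta|E|+\sum_{x\in X}|H(x)|+\sum_{y\in Y}|H(y)|.$$

The case $\Delta=0$ is the hub labeling of Cohen et al. (2003).

We use standard network flow theory (Ahuja et al., 1993) and the following two deterministic algorithms. In both, the network has $k$ arcs and integer data of absolute value at most $C$.

- **(F1)** An exact minimum-cost flow can be computed in time $k^{1+o(1)}\log^2C$ (van den Brand et al., 2023, Theorem 1.1). As usual, the flow can be taken integral.
- **(F2)** If no cycle is negative, single-source distances can be computed in time $O(k\log^8k\log(kC))$ (Haeupler et al., 2025, Theorem 1.1).

## 3 ENTROPY TRANSPORT OF ORDER $p$ ON A GRAPH

We treat the balanced and unbalanced problems together. Let $A\triangleq X\sqcup Y\sqcup\{o\}$, and note that $|A|=O(L)$. For a plan $\gamma\in\mathbb R_+^{X\times Y}$, let $m_x(\gamma)$ and $m_y(\gamma)$ be its marginals and $m_o(\gamma)$ its total mass.

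For each $a\in A$, let $\Phi_a$ be a continuous convex function on a compact interval $I_a\subset\mathbb R_+$ with integer endpoints. Let $h:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing, and put $c\triangleq h\circ d_{\mathbb G}$. The problem is
$$\min_{\gamma\ge0,\ m_a(\gamma)\in I_a\ \forall a}\ J(\gamma),\qquad J(\gamma)\triangleq\sum_{x,y}c(x,y)\gamma_{xy}+\sum_{a\in A}\Phi_a(m_a(\gamma)).\tag{1}$$
We assume that it is feasible. With $h(t)=b\,t^p$, it includes the following cases.

- **Wasserstein distance.** Take $b=1$, $I_x=\{\mu(x)\}$, $I_y=\{\nu(y)\}$, $I_o=\{\mu(\mathbb G)\}$ and $\Phi_a=0$.
- **EPT** (Le et al., 2023, §3). Take $I_x=[0,\mu(x)]$ and $\Phi_x(s)=w_1(x)\mu(x)F_1(s/\mu(x))$, and likewise on $Y$. The standard entropy $F_1(s)=|s-1|$ gives $\Phi_x(s)=w_1(x)(\mu(x)-s)$. A prescribed transported mass $m$ is expressed by $I_o=\{m\}$. The Lagrangian form $\mathrm{ET}_{c,\lambda}$ has $\Phi_o(s)=-b\lambda s$ on $[0,\mu(\mathbb G)]$.
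- **Kullback–Leibler entropies.** Take $\Phi_x(s)=s\log(s/\mu(x))-s+\mu(x)$, likewise on $Y$, and $\Phi_o=0$. One may use $I_a=[0,\mu(\mathbb G)+\nu(\mathbb G)]$. Indeed, stationarity under scaling of $\gamma$ and the log-sum inequality bound the optimal total mass by $\sqrt{\mu(\mathbb G)\nu(\mathbb G)}$.

Let $D\triangleq\max\{\Delta,\,2\max\ell(x,z)\}$. Let $C\ge2$ be an integer bounding $D$, $h(D)$, all endpoints of the $I_a$, and all $|\Phi_a|$. We assume that $h$ and $\Phi_a$ can be evaluated in time polynomial in the number of input and output bits.

An instance is *integral* if $h$ and the $\Phi_a$ take integer values at integers, and each $\Phi_a$ is affine between consecutive integers. For integer $p$, this covers $\mathcal W_p^p$ and the standard EPT with integer parameters.

The dual problem is expressed through
$$\psi_a(t)\triangleq\min_{s\in I_a}[\Phi_a(s)+ts],\qquad \Psi(u)\triangleq\sum_{a\in A}\psi_a(u_a),$$
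and the *reduced costs*
$$r_u(x,y)\triangleq c(x,y)-u_x-u_y-u_o.$$
Its feasible set is $\mathbb K\triangleq\{u\in\mathbb R^A:r_u\ge0\}$. Each $\psi_a$ is concave and $C$-Lipschitz. For every feasible plan,
$$J(\gamma)-\Psi(u)=\sum_{x,y}r_u(x,y)\gamma_{xy}+\sum_a\big[\Phi_a(m_a)+u_am_a-\psi_a(u_a)\big],\tag{2}$$
and all terms on the right are nonnegative when $u\in\mathbb K$.

Put $B\triangleq2C|A|$ and $\mathbb K_B\triangleq\mathbb K\cap\{-B,\dots,B\}^A$. We need the following form of flow duality.

**Proposition 3.1 (Dual formula).** An integral instance has an integral optimal plan, and some $u^*\in\mathbb K_B$ satisfies $\Psi(u^*)=\max_{\mathbb K}\Psi=\min J$.

## 4 EXACT TRANSPORT THROUGH HUBS

Two observations show why the methods for $p=1$ do not extend.

First, subtree masses no longer determine the traffic on an edge. Take a star with leaves $x,y,v$ at distances $3,3,1$ from the center, and let $\mu=\delta_x+\delta_v$ and $\nu=\delta_y+\delta_v$. For $p=2$, moving $x$ to $y$ costs $36$. Moving $x$ to $v$ and $v$ to $y$ costs $32$. The optimal plan therefore crosses the short edge in both directions.

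Second, a sparse network cannot in general reproduce the costs. Place $k$ sources and $k$ sinks on opposite sides of a point on a line, at algebraically independent distances $a_i,b_j$. The $k^2$ costs $(a_i+b_j)^2$ are linearly independent over $\mathbb Q$. A network having them as distances thus needs $k^2$ arcs.

We instead approximate the *reduced* costs within a factor of two, and rebuild the network whenever the dual solution changes. The costs through one hub form a Monge matrix. After its column minima are subtracted, every sublevel set of every row is an interval. A few arcs per row and per scale then describe the matrix.

**Proposition 4.1 (Sparse network for reduced costs).** Consider an integral instance and $u\in\mathbb K_B$. In time $\tilde O(L)$ one can construct an acyclic network $\mathcal N_u$ with $O(L\log(LC))$ arcs and nonnegative integer lengths of size $O(B)$. It contains $X$ and $Y$, no arc enters $X$ or leaves $Y$, and its distances $\tilde r_u$ satisfy
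$$\tfrac12\,r_u(x,y)\le\tilde r_u(x,y)\le r_u(x,y)\qquad\text{for all }x\in X,\ y\in Y.\tag{3}$$

The upper bound in (3) keeps the dual updates feasible. The lower bound leaves room to move halfway to an optimal dual solution. The entropies can be compressed with the same factor of two.

**Proposition 4.2 (Halving the gap).** Consider an integral instance and $u\in\mathbb K_B$. One minimum-cost flow computation on $O(L\log(LC))$ arcs with data of size $(LC)^{O(1)}$, plus time $\tilde O(L)$, produces $u'\in\mathbb K_B$ with
$$\Psi(u^*)-\Psi(u')\le\tfrac12\,[\Psi(u^*)-\Psi(u)].$$

Since the gap is an integer, it vanishes after logarithmically many rounds. This gives our main result.

**Theorem 4.3 (Exact transport).** Given an integral instance of (1) and a $\Delta$-labeling of size $L$, an optimal integral plan and an optimal dual solution can be computed deterministically in time
$$L^{1+o(1)}\operatorname{polylog}C.$$
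The algorithm uses $O(\log(LC))$ minimum-cost flow computations, each on $O(L\log(LC))$ arcs, and $\tilde O(L)$ further time. The plan is returned as a list of $\tilde O(L)$ nonzero entries.

**Theorem 4.4 (Real orders and general entropies).** For any instance of (1) with a $\Delta$-labeling of size $L$, and any $0<\varepsilon<1$, a feasible plan with $J(\gamma)\le\min J+\varepsilon$ can be computed deterministically in time $L^{1+o(1)}\operatorname{polylog}(C/\varepsilon)$.

**Preprocessing step.** The labeling depends only on the graph. We use two known constructions: recursive separators (Gavoille et al., 2004) and random hubs (Ullman and Yannakakis, 1991).

**Lemma 4.5 (Labelings).** The following labelings can be constructed, all with entries at most $nw_{\max}$.

i) Given a tree decomposition of width $k$ with $O(n)$ bags: $\Delta=0$ and $O(k\log n)$ hubs per node, in time $\tilde O(k|E|)$.

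ii) For graphs excluding a fixed minor: $\Delta=0$ and $O(\sqrt n)$ hubs per node, in time $\tilde O(n^{3/2})$.

iii) For any graph: $\Delta=\lceil\sqrt{nw_{\max}}\rceil$ and $O(\Delta\log n)$ hubs per node, in time $\tilde O(\Delta|E|)$. This construction is correct with probability at least $1-1/n$.

**Computational complexity.** Combining the lemma with Theorems 4.3 and 4.4 gives the following bounds.

**Corollary 4.6.** Suppose that $C$ and $1/\varepsilon$ are polynomial in $n$. Problem (1) can be solved exactly if it is integral, and to additive error $\varepsilon$ otherwise. Including preprocessing, the time is

- $n^{1+o(1)}$ on trees;
- $(kn)^{1+o(1)}+\tilde O(k|E|)$ given a tree decomposition as in Lemma 4.5;
- $n^{3/2+o(1)}$ on planar graphs and graphs excluding a fixed minor;
- $(|E|\sqrt{nw_{\max}})^{1+o(1)}$ on any graph, with probability at least $1-1/n$.

After a tree has been preprocessed, each pair of measures with $s$ supports takes time $s^{1+o(1)}\operatorname{polylog}n$.

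**Related work.** Recent exact methods on graphs, such as that of Bigot and Fredes (2026), concern $p=1$. Choromanski et al. (2026) accelerate Sinkhorn algorithms on graphs of bounded genus. For $p>1$ and unit masses on a *line*, Angrick et al. (2026) compute all optimal partial matchings in time $O(pn\log^2n)$. For unit masses in general, the scaling framework of Sharathkumar and Agarwal (2012) uses $\tilde O(n^{3/2})$ operations of a dynamic weighted nearest-neighbor structure.

**• Relation with UST (Le et al., 2023).** Sliced UST computes shortest paths from several roots and averages the resulting closed forms. Lemma 4.5 iii) uses the same kind of preprocessing. Our algorithm then lets each unit of mass choose its root within a single optimization problem, and treats short distances separately. This recovers the true transport cost.

**• Relation with flow and shortest-path techniques.** Monge matrices are classical in transport (Hoffman, 1963) and in separator-based shortest paths (Fakcharoenphol and Rao, 2006). Iterating on reduced costs goes back to scaling (Gabow, 1985) and to the reduction from exact to approximate shortest paths (Klein and Subramanian, 1997). Zuzic (2021) boosts approximate duals for undirected transshipment. Convex dual flow problems are studied by Ahuja et al. (2003). Our interval nodes are the sparse table of Bender and Farach-Colton (2000).

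## 5 LOWER BOUNDS FOR $p$-ORDER TRANSPORT

Fix a rational $p>1$. The results of this section hold already for balanced measures. Running times refer to computing $\mathcal W_p^p$ to inverse-polynomial additive error on polynomially bounded integer data. For integer $p$, this is the same as exact computation.

The main tool shows that an order $p>1$ supplies an extra Euclidean coordinate. A *lifted instance* on $\mathbb G$ has sources $(x_i,\sigma_i)$ and sinks $(y_j,\tau_j)$ in $V\times\mathbb Z_{\ge0}$. They carry integer masses $\mu_i,\nu_j$ with the same total $m$. We call $\sigma_i,\tau_j$ the *heights*. Let $\mathrm{LT}$ be the optimal transport value for the cost
$$d_{\mathbb G}(x_i,y_j)+(\sigma_i-\tau_j)^2.$$

**Lemma 5.1 (Lifting).** Let the integer $M\ge1$ bound the diameter, the heights and $m$. Attach one new leaf for each source and each sink, and move the masses to these leaves. One can choose integer leaf lengths of size $O_p(M^8)$ so that $\mathrm{LT}$ is obtained from $\mathcal W_p^p$ by an explicit affine map and rounding. An additive error of $1/8$ in $\mathcal W_p^p$ is allowed. Every integral optimal plan for $\mathcal W_p^p$ is optimal for the lifted instance.

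**Theorem 5.2 (Trees).** A minimum-cost circulation problem with $k$ arcs reduces in time $\tilde O(k)$ to one computation of $\mathcal W_p^p$ on a tree of depth two with at most $3k+1$ nodes. The numbers grow only polynomially.

Conversely, Theorems 4.3 and 4.4 reduce transport on a tree to $O(\log n)$ flow problems with $O(n\log^2n)$ arcs. The two problems therefore have the same complexity up to polylogarithmic factors.

For integer $p\ge2$, the reduction consists of elementary arithmetic and runs in $\mathsf{NC}$. Maximum flow with binary capacities is $\mathsf P$-complete (Goldschlager et al., 1982). Hence, unless $\mathsf P=\mathsf{NC}$, no formula for $\mathcal W_p^p$ on trees with binary data can be evaluated in $\mathsf{NC}$, as the subtree formula for $p=1$ can.

The *negative triangle* problem asks, for three $N\times N$ integer matrices, whether $Q^1_{ij}+Q^2_{ik}+Q^3_{kj}<0$ for some $i,j,k$.

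**Theorem 5.3 (Planar graphs).** Negative triangle reduces in time $\tilde O(N^2)$ to one computation of $\mathcal W_p^p$ on a planar graph with $O(N^2)$ nodes. The numbers grow only polynomially. Thus a planar algorithm with time $O(n^\theta)$, $\theta\ge1$, solves negative triangle in time $\tilde O(N^{2\theta})$.

Our exponent $3/2$ corresponds to cubic time. Negative triangle is now known to be truly subcubic: Alman and Vassilevska Williams (2026) obtain $O(N^{2.9995})$, and this has since been improved (e.g., Saha and Ye, 2026). We therefore do not claim that $3/2$ is optimal for planar graphs.

The reduction does give a dichotomy. A minor-closed class either has bounded treewidth or contains all planar graphs (Robertson and Seymour, 1986). In the first case a tree decomposition can be found in linear time (Bodlaender, 1996). So, unless negative triangle can be solved in time $N^{2+o(1)}$, a minor-closed class admits almost-linear $p$-order transport exactly when it has bounded treewidth.

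The *$k$-cycle hypothesis* (Ancona et al., 2019) states that for every $\varepsilon>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle among $M$ arcs in time $O(M^{2-\varepsilon})$.

**Theorem 5.4 (Sparse graphs).** Fix a rational $\xi\in[0,1]$ and $\theta\ge1$. Suppose that $\mathcal W_p^p$ can be computed in time $O(n^\theta)$ for unit masses on graphs with at most $2n$ edges and $w_{\max}\le n^\xi$. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in randomized time $\tilde O(M^{\theta+(1-\xi)/2})$. Under the $k$-cycle hypothesis, $\theta\ge(3+\xi)/2$.

This matches the last bound of Corollary 4.6 over the whole range of $\xi$.

## 6 CONCLUSION

Balanced and unbalanced $p$-order transport can be solved in almost-linear time on trees, and in subquadratic time on planar graphs and sparse unweighted graphs. On trees, passing from $p=1$ to $p>1$ turns a subtree sum into a general minimum-cost flow problem. The results are asymptotic and concern finitely supported measures. Any flow solver can be used in the reduction, but we have not tested its practical speed. The optimal exponent for planar graphs remains open.

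## A PROOFS AND AUXILIARY RESULTS

### A.1 Auxiliary Results

#### A.1.1 Plans as Circulations

Add two nodes $\mathsf s,\mathsf t$ to $X\sqcup Y$, together with the arcs
$$e_x=(\mathsf s,x),\qquad e_y=(y,\mathsf t),\qquad e_o=(\mathsf t,\mathsf s).$$
If all arcs $(x,y)$ are also present, a plan is the same as a circulation, and the flow on $e_a$ is $m_a(\gamma)$. In particular, the feasible plans form a polytope with integral vertices.

For a node potential $\pi$, write $\partial_a\pi\triangleq\pi(\text{tail of }e_a)-\pi(\text{head of }e_a)$. Then
$$\partial_x\pi+\partial_y\pi+\partial_o\pi=\pi_y-\pi_x.\tag{4}$$
The arcs $e_a$ form a tree, so every vector in $\mathbb R^A$ equals $\partial\pi$ for some $\pi$.

#### A.1.2 Optimizing over Potentials

**Lemma A.1.** Consider a digraph with integers $q_i$ on the nodes. Each arc $e$ has an integer $l_e$ and a capacity $\kappa_e\in\mathbb Z_{\ge0}\cup\{\infty\}$. Suppose that
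$$\max_\pi\ \sum_iq_i\pi_i-\sum_{e=(i,j)}\kappa_e\,(\pi_j-\pi_i-l_e)_+\tag{5}$$
is finite, where $\kappa_e=\infty$ denotes the constraint $\pi_j-\pi_i\le l_e$. Then an integral maximizer can be found by one minimum-cost flow computation and one use of (F2).

*Proof.* Problem (5) is the linear programming dual of minimizing $\sum l_ef_e$ over flows $0\le f\le\kappa$ with net inflow $q_i$ at node $i$. A basic optimal flow is bounded on each arc by $\sum|q_i|$ plus the sum of the finite capacities. We may therefore use this bound in place of $\infty$ when computing an optimal flow.

The residual network of that flow, taken with the original capacities, has no negative cycle. Add a root joined to every node by an arc of length zero. The distances from the root are integers and satisfy complementary slackness, so they maximize (5). ∎

### A.2 Detailed Proofs

#### A.2.1 Proof of Proposition 3.1

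Use the circulation of §A.1.1. Replace $e_a$ by an arc with fixed flow $\min I_a$ and parallel arcs of unit capacity. The costs of these arcs are the successive increments of $\Phi_a$. By convexity, this is an equivalent linear problem. Its arc costs have absolute value at most $2C$, and it has an integral optimal solution $\gamma$.

Let $\pi$ be the residual distances from an added root, as in Lemma A.1. There are $|A|+1$ other nodes, so $\pi$ takes integer values in $[-B,0]$. Put $u^*=\partial\pi$.

By (4), the inequalities for the residual arcs between $X$ and $Y$ say that $r_{u^*}\ge0$, with equality wherever $\gamma_{xy}>0$. Those for $e_a$ say that
$$\Phi_a(m_a+1)-\Phi_a(m_a)+u^*_a\ge0,\qquad \Phi_a(m_a)-\Phi_a(m_a-1)+u^*_a\le0,$$
whenever the arguments belong to $I_a$. Thus $m_a$ minimizes $\Phi_a(s)+u^*_as$. Every term on the right of (2) vanishes, which proves the claim. ∎

#### A.2.2 Proof of Proposition 4.1

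We build one subnetwork for each hub and one for the distances below $\Delta$. They share only the nodes of $X\sqcup Y$.

**Step 1: the matrix of a hub.** Fix a hub $z$ that occurs in labels of both $X$ and $Y$. List the sources having this hub as $x_1,x_2,\dots$, with $a_i=\ell(x_i,z)$ nondecreasing. List its sinks as $y_1,y_2,\dots$, with $b_j=\ell(y_j,z)$ nonincreasing. Let $L_z$ be the total length of the two lists. Define, without storing it, the matrix
$$R_{ij}\triangleq h(a_i+b_j)-u_{x_i}-u_{y_j}-u_o.$$
Since $h$ is nondecreasing,
$$0\le r_u(x_i,y_j)\le R_{ij}\le C+3B.$$

Let $i\le i'$ and $j\le j'$. The numbers $a_i+b_j$ and $a_{i'}+b_{j'}$ lie between $a_i+b_{j'}$ and $a_{i'}+b_j$, and the two pairs have the same sum. Convexity gives the Monge inequality
$$R_{ij}+R_{i'j'}\le R_{ij'}+R_{i'j}.\tag{6}$$

Let $\beta_j\triangleq\min_iR_{ij}\ge0$, and let $\iota(j)$ be the first row attaining this minimum. The map $\iota$ is nondecreasing. Otherwise there are $j<j'$ with $i=\iota(j')<i'=\iota(j)$. Then $R_{ij}>R_{i'j}$ and $R_{i'j'}\ge R_{ij'}$, contradicting (6).

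All $\beta_j$ and $\iota(j)$ can therefore be found with $O(L_z\log L_z)$ evaluations, by scanning the middle column and recursing on both sides (see also Aggarwal et al., 1987).

**Step 2: sublevel sets are intervals.** The matrix $S_{ij}\triangleq R_{ij}-\beta_j$ is nonnegative, satisfies (6), and has $S_{\iota(j)j}=0$. Fix a row $i$ and columns $j<j'$.

If $i\le\iota(j)$, then
$$S_{ij}\le S_{ij}+S_{\iota(j)j'}\le S_{ij'}+S_{\iota(j)j}=S_{ij'}.$$
If $\iota(j')<i$, then
$$S_{ij'}\le S_{\iota(j')j}+S_{ij'}\le S_{\iota(j')j'}+S_{ij}=S_{ij}.$$

So row $i$ is nonincreasing on the prefix $\{j:\iota(j)<i\}$ and nondecreasing on the remaining suffix. Each set
$$J_{i,q}\triangleq\{j:S_{ij}<2^q\}$$
consists of a final segment of the prefix and an initial segment of the suffix. It is thus an interval, and binary search finds its ends.

**Step 3: the subnetwork of a hub.** Create a node for every interval of columns whose cardinality is a power of two. Join each nonsingleton interval to its two halves by arcs of length zero. Join $\{j\}$ to $y_j$ by an arc of length $\beta_j$.

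For each $i$ and each $0\le q\le\lceil\log_2(C+3B+1)\rceil$ with $J_{i,q}\neq\emptyset$, write $J_{i,q}$ as the union of two such intervals, which may overlap. Join $x_i$ to both by arcs of length $\lfloor2^{q-1}\rfloor$. The subnetwork has $O(L_z\log(LC))$ arcs.

Its distance from $x_i$ to $y_j$ is $\lfloor2^{q-1}\rfloor+\beta_j$, where $q\ge0$ is least with $S_{ij}<2^q$. If $q=0$, then $S_{ij}=0=\lfloor2^{q-1}\rfloor$. Otherwise $2^{q-1}\le S_{ij}<2^q$. In both cases the distance lies in $[R_{ij}/2,\,R_{ij}]$.

**Step 4: short distances.** If $\Delta>0$, create nodes $(v,t)$ for $v\in V$ and integers $0\le t<\Delta$. For each orientation $vv'$ of each edge $e$, add the arcs $(v,t)\to(v',t+w_e)$ with $t+w_e<\Delta$. Add the arcs $x\to(x,0)$ for $x\in X$, and $(y,t)\to y$ for $y\in Y$. Delete the new nodes that cannot be reached from $X$.

For a remaining new node $\zeta$, let $\phi(\zeta)$ be the largest $u_x$ among the sources that reach it. Put $\phi(x)=u_x$ for $x\in X$. One pass in topological order computes $\phi$.

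Give each arc $\zeta\to\zeta'$ not entering $Y$ the length $\phi(\zeta')-\phi(\zeta)\ge0$. Give the arc $(y,t)\to y$ the length
$$h(t)-\phi(y,t)-u_y-u_o.$$
This length is also nonnegative: a source $x$ attaining $\phi(y,t)$ has $d_{\mathbb G}(x,y)\le t$, so the length is at least $r_u(x,y)$.

A path from $x$ to $y$ whose last arc leaves $(y,t)$ has length $h(t)-u_x-u_y-u_o\ge r_u(x,y)$. If $d_{\mathbb G}(x,y)<\Delta$, a shortest path of $\mathbb G$ gives equality. This subnetwork has $O(\Delta|E|)$ arcs.

**Step 5: the union.** Let $\mathcal N_u$ be the union of the subnetworks, with the nodes unreachable from $X$ removed. No arc enters $X$ or leaves $Y$, so every path from $x$ to $y$ stays in one subnetwork. Its length is therefore at least $r_u(x,y)/2$.

If $d_{\mathbb G}(x,y)<\Delta$, Step 4 gives a path of length $r_u(x,y)$. Otherwise Definition 2.1 gives a hub whose matrix entry equals $r_u(x,y)$, and Step 3 gives a path of at most that length. This proves (3). Summing over the subnetworks gives the size and time bounds. ∎

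#### A.2.3 Proof of Proposition 4.2

For $a\in A$, put
$$g_a(t)\triangleq\psi_a(u_a+t)-\psi_a(u_a),\qquad T_a\triangleq\{0,\pm1,\pm2,\pm4,\dots\}\cap[-B-u_a,\,B-u_a].$$
The values of $g_a$ on $T_a$ are integers. Each is found by binary search on the increments of $\Phi_a$.

Let $\tilde g_a$ interpolate these values linearly, and set it to $-\infty$ outside the convex hull of $T_a$. Then $\tilde g_a$ is concave, $\tilde g_a\le g_a$, and $\tilde g_a(0)=0$. Consider
$$\max_{\delta\in\mathbb R^A}\ \sum_a\tilde g_a(\delta_a)\quad\text{subject to}\quad\delta_x+\delta_y+\delta_o\le\tilde r_u(x,y)\ \text{ for all }x,y.\tag{7}$$
The maximum is finite, because $\delta=0$ is feasible and the objective has bounded domain.

**The value of (7) is at least half the gap.** Let $t=u^*-u$. The vector $t/2$ is feasible, since
$$\tfrac12(t_x+t_y+t_o)=\tfrac12\,[r_u(x,y)-r_{u^*}(x,y)]\le\tfrac12r_u(x,y)\le\tilde r_u(x,y).$$

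Suppose that the integer $t_a$ is nonzero. Choose the signed power of two $t'$ with $1/2<t'/t_a\le1$. It lies between $0$ and $t_a$, so $t'\in T_a$. Concavity of $\tilde g_a$, and then of $g_a$, gives
$$\tilde g_a(t_a/2)\ \ge\ \frac{t_a}{2t'}\,g_a(t')\ \ge\ \frac12\,g_a(t_a).$$
The resulting inequality also holds when $t_a=0$. Summing over $a$ shows that (7) has value at least $\frac12[\Psi(u^*)-\Psi(u)]$.

**Problem (7) is the dual of a sparse flow problem.** Add $\mathsf s,\mathsf t$ and the arcs $e_a$ to $\mathcal N_u$. Consider potentials satisfying $\pi_j-\pi_i\le\operatorname{length}(i,j)$ on all arcs of $\mathcal N_u$. By (4), such a potential gives a vector $\delta=\partial\pi$ satisfying the constraints of (7).

Conversely, let $\delta$ satisfy those constraints. Choose $\pi$ on $X\sqcup Y\sqcup\{\mathsf s,\mathsf t\}$ with $\partial\pi=\delta$. On every other node put
$$\pi_\zeta\triangleq\min_{x\in X}\,[\pi_x+\operatorname{dist}_{\mathcal N_u}(x,\zeta)].$$
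The inequalities for arcs not entering $Y$ hold by construction. Those for arcs entering $y$ follow from $\pi_y\le\pi_x+\tilde r_u(x,y)$ for all $x$.

On its domain, $\tilde g_a$ has the form
$$\tilde g_a(\delta)=\text{constant}+\lambda_a\delta-\sum_{t\in T_a}\kappa_{a,t}\,(t-\delta)_+,\qquad\kappa_{a,t}\ge0.$$
Substituting $\delta=\partial_a\pi$ turns each summand into a term of (5). The two endpoints of the domain give two arcs of infinite capacity.

The slopes of $\tilde g_a$ lie in $[0,C]$, and their denominators are powers of two not exceeding $2B$. Multiplying the objective by the largest such power makes all coefficients integral. We obtain an instance of (5) with $O(L\log(LC))$ arcs and data of size $(LC)^{O(1)}$. Lemma A.1 yields an integral maximizer $\delta$ of (7).

**The update.** Put $u'=u+\delta$. The definition of $T_a$ gives $|u'_a|\le B$, and $\tilde r_u\le r_u$ gives $r_{u'}\ge0$. Hence $u'\in\mathbb K_B$. Finally,
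$$\Psi(u')-\Psi(u)=\sum_ag_a(\delta_a)\ge\sum_a\tilde g_a(\delta_a)\ge\tfrac12\,[\Psi(u^*)-\Psi(u)].\qquad∎$$

#### A.2.4 Proof of Theorem 4.3

Start from $u=0$, which lies in $\mathbb K_B$ because $c\ge0$. The initial gap is at most $|A|BC$. Every gap is a nonnegative integer. After $\lfloor\log_2(|A|BC)\rfloor+1$ applications of Proposition 4.2, the vector $u$ is therefore optimal.

It remains to find a plan. Let $I'_a$ be the set of minimizers of $\Phi_a(s)+u_as$ on $I_a$. It is an interval with integer endpoints, found by binary search. By (2) and Proposition 3.1, a plan is optimal exactly when it is supported on $\{r_u=0\}$ and satisfies $m_a\in I'_a$ for all $a$. Such a plan exists.

By (3), $r_u(x,y)=0$ exactly when $\mathcal N_u$ has a path from $x$ to $y$ made of arcs of length zero. Keep only these arcs, with unlimited capacity, and add the arcs $e_a$ with flow restricted to $I'_a$. This circulation problem is feasible. One more flow computation gives an integral solution. Any decomposition of its flow into paths from $X$ to $Y$ gives an optimal plan.

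To find the endpoints of these paths, process $\mathcal N_u$ in topological order. Store the flow on each arc as a list of pairs (source, amount), in a balanced search tree with subtree sums. At each inner node, concatenate the incoming lists and split the result according to the outgoing flows. Each split creates at most one new pair, and each operation takes logarithmic time. The lists arriving at $Y$ describe an integral plan with $\tilde O(L)$ entries.

The running time now follows from (F1) and (F2). ∎

#### A.2.5 Proof of Theorem 4.4

**A nearly optimal plan lies on a fine grid.** Feasible plans satisfy $|J|\le\bar J\triangleq C^2+|A|C$. Call $a$ *free* if $m_a$ is not constant on the feasible polytope. Since the vertices are integral, the range of a free $m_a$ has length at least one, and every other $m_a$ is an integer.

For each $a$, take a vertex minimizing $m_a$ and a vertex maximizing it. Let $\gamma^0$ be the average of these $2|A|$ plans. Given an optimal plan $\gamma^*$, put
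$$\eta\triangleq\frac{\varepsilon}{8\bar J},\qquad \rho\triangleq\frac{\eta}{2|A|},\qquad \gamma'\triangleq(1-\eta)\gamma^*+\eta\gamma^0.$$
Convexity gives $J(\gamma')\le\min J+\varepsilon/4$. Every free marginal of $\gamma'$ is at distance at least $\rho$ from both ends of $I_a$. At distance at least $\rho/2$ from these ends, the convex function $\Phi_a$ is $(4C/\rho)$-Lipschitz.

Let $S\ge2/\rho$ be an integer. By integrality of flows, the circulation $S\gamma'$ can be rounded to an integral circulation $S\gamma''$ by rounding each arc flow up or down. The plan $\gamma''$ is feasible, and its nonfree marginals are unchanged. Thus
$$J(\gamma'')-J(\gamma')\le\frac{|A|^2C+4|A|C/\rho}{S}.$$
Choose $S=(LC/\varepsilon)^{O(1)}$ so that the right side is at most $\varepsilon/4$.

**Rounding the functions.** Let $[\,\cdot\,]$ denote an integer within distance one of its argument, computed by a fixed deterministic procedure. For an integer $T\geq 1$, define at integer arguments
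$$\hat h(t)\triangleq[Th(t)]+2t^2+1,\qquad \hat\Phi_a(k)\triangleq[ST\,\Phi_a(k/S)]+2k^2\quad(k\in SI_a),$$
and interpolate linearly.

Rounding lowers a second difference by at most $4$, and the quadratic term adds $4$. These functions are therefore convex. Rounding lowers a first difference by at most $2$, and the quadratic term adds at least $2$. So $\hat h$ is nondecreasing, and it is clearly nonnegative. We have obtained an integral instance, with objective $\hat J$.

For every feasible integral plan $\hat\gamma$ of this instance,
$$|\hat J(\hat\gamma)-ST\,J(\hat\gamma/S)|\le SC(2C^2+2)+|A|(2S^2C^2+1).$$
Choose $T=(LC/\varepsilon)^{O(1)}$ so that the right side is at most $ST\varepsilon/4$. The optimal integral plan $\hat\gamma$ from Theorem 4.3 then satisfies
$$J(\hat\gamma/S)\le J(\gamma'')+\varepsilon/2\le\min J+\varepsilon.$$
All numbers in the integral instance have size $(LC/\varepsilon)^{O(1)}$, which gives the running time. ∎

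#### A.2.6 Proof of Lemma 4.5

For i) and ii), start with $K=\mathbb G$. Choose a nonempty separator $Z$ whose removal leaves components with at most two thirds of the nodes of $K$. For each $x\in K$ and $z\in Z$, add $z$ to $H(x)$ with $\ell(x,z)=d_K(x,z)$. Then recurse on the components.

Given a shortest path from $x$ to $y$, consider the first separator that meets it. At that stage the whole path lies in the current component. Any node of the intersection is therefore a hub as required by Definition 2.1.

The recursion has depth $O(\log n)$. In i), a centroid bag of the decomposition gives a separator of size at most $k+1$. In ii), a component with $s$ nodes has $O(s)$ edges and a separator of size $O(\sqrt s)$, computable in time $O(s^{3/2})$ (Lipton and Tarjan, 1979; Alon et al., 1990). Running Dijkstra's algorithm from each separator node gives the stated bounds.

For iii), sample $\lceil3(nw_{\max}/\Delta)\ln n\rceil$ nodes independently and uniformly. Make each a hub of every node, with exact distances. For each pair at distance at least $\Delta$, fix a shortest path. It has at least $\Delta/w_{\max}$ nodes, so the sample misses it with probability at most $n^{-3}$. A union bound completes the proof. ∎

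#### A.2.7 Proof of Lemma 5.1

Let $R=K_pM^4$, where $K_p$ is a sufficiently large integer depending only on $p$. Let $P$ be an even integer within distance one of $(p-1)R^2/2$.

Attach the leaf of source $i$ to $x_i$ with length $P/2+R\sigma_i$. Attach the leaf of sink $j$ to $y_j$ with length $P/2-R\tau_j$. These lengths are positive. The distance between the two leaves is $P+t$, where
$$t=R(\sigma_i-\tau_j)+d_{\mathbb G}(x_i,y_j),\qquad |t|\le2RM\le P/2.$$

Taylor's formula gives
$$\frac{(P+t)^p-P^p}{pP^{p-1}}=t+\frac{p-1}{2P}\,t^2+O_p\!\left(\frac{|t|^3}{P^2}\right).$$
We have $(p-1)/(2P)=R^{-2}(1+O_p(R^{-2}))$ and $t^2/R^2=(\sigma_i-\tau_j)^2+O(M^2/R)$. The right side is therefore
$$R(\sigma_i-\tau_j)+d_{\mathbb G}(x_i,y_j)+(\sigma_i-\tau_j)^2+O_p(M^3/R).$$

Integrate against any plan. The first term depends only on the marginals. The total error is $O_p(M^4/R)$, which is at most $1/4$ for large $K_p$. Hence
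$$\left|\frac{\mathcal W_p^p-mP^p}{pP^{p-1}}-R\Big(\sum_i\mu_i\sigma_i-\sum_j\nu_j\tau_j\Big)-\mathrm{LT}\right|\le\frac14.$$
Since $\mathrm{LT}$ is an integer and $pP^{p-1}\ge1$, rounding recovers it with the stated tolerance.

Finally, an integral optimal plan for $\mathcal W_p^p$ has an integer lifted cost of at most $\mathrm{LT}+1/2$. It is therefore optimal for the lifted instance. ∎

#### A.2.8 Proof of Theorem 5.2

Number the nodes of the flow network by consecutive positive integers. Each arc $e$ has tail $i_e$, head $j_e$, integer capacity $\kappa_e\ge1$ and integer cost $c_e$. Loops can be optimized separately, so assume $i_e\ne j_e$. Let $\mathrm{OPT}$ be the minimum cost of a circulation. Put $\Gamma=\sum_e\kappa_e|c_e|$ and $K=\Gamma+1$.

Build a star with one leaf $v_e$ for each arc, at distance
$$\omega_e\triangleq2K^2(i_e-j_e)^2+c_e>0$$
from the center. Place a source at $(v_e,2Kj_e)$ and a sink at $(v_e,2Ki_e)$, both of mass $\kappa_e$.

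Subtract $\omega_e+\omega_{e'}$ from the lifted cost between source $e$ and sink $e'$. What remains is $-2c_e$ if $e=e'$, and $4K^2(j_e-i_{e'})^2$ otherwise. Thus
$$\mathrm{LT}=2\sum_e\kappa_e\omega_e+\min_\gamma\Big[-2\sum_ec_e\gamma_{ee}+4K^2\sum_{e\ne e'}(j_e-i_{e'})^2\gamma_{ee'}\Big].$$

For the diagonal plan, the bracket is at most $2\Gamma$. For an integral plan whose last sum is nonzero, the bracket is at least $4K^2-2\Gamma>2\Gamma$. An integral optimal plan therefore uses a pair $e\ne e'$ only when $j_e=i_{e'}$.

For a plan with this property, put $f_e=\kappa_e-\gamma_{ee}\in[0,\kappa_e]$. The inflow and outflow of $f$ at a node $v$ both equal $\sum_{j_e=v=i_{e'}}\gamma_{ee'}$. So $f$ is a circulation. Conversely, every circulation arises in this way, by coupling its incoming and outgoing flows at each node. It follows that
$$\mathrm{LT}=2\sum_e\kappa_e(\omega_e-c_e)+2\,\mathrm{OPT}.$$

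Lemma 5.1 adds $2k$ leaves to the star and completes the reduction. An integral optimal plan on the tree also gives an optimal circulation $f$. ∎

#### A.2.9 Proof of Theorem 5.3

We show more generally that one planar instance encodes many transport problems with a common, arbitrary cost matrix. The grid follows the idea of Gavoille et al. (2004) and Abboud and Dahlgaard (2016). Its distances contain an unwanted product term, which the heights will cancel.

Let $Q$ be an $N\times N$ integer matrix with $|Q_{ij}|\le W$, where $W\ge1$. For $1\le k\le N$, let $\mu^k,\nu^k\in\mathbb Z_{\ge0}^N$ have equal mass, possibly zero. Let $m$ be the total mass of all $\mu^k$. We compute $\sum_k\mathrm{OT}_Q(\mu^k,\nu^k)$, where $\mathrm{OT}_Q$ is the optimal value for the cost matrix $Q$.

**The grid.** Put $\alpha=2W$, $Z=2\alpha^2N^2+W$ and $Q_{i0}=0$. Take the grid with nodes $(i,j)$ for $1\le i\le N$ and $0\le j\le N$. Edges between consecutive rows have length $Z$. The edge from $(i,j-1)$ to $(i,j)$ has length
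$$2\alpha^2i+Q_{ij}-Q_{i,j-1}.$$
This length is positive and, for fixed $j$, increasing in $i$.

For $s_i=(i,0)$ and $t_j=(N,j)$, we claim that
$$d_{\mathbb G}(s_i,t_j)=Z(N-i)+2\alpha^2ij+Q_{ij}.\tag{8}$$
The path along row $i$ and then along column $j$ has this length. A path that stays in rows $i,\dots,N$ uses at least $N-i$ edges of length $Z$. It also crosses each of the first $j$ gaps between columns in a row numbered at least $i$. So it is no shorter. A path that visits row $i-1$ uses at least $N-i+2$ edges of length $Z$, and is longer. This proves (8).

**The heights.** Put $\beta=\alpha N+mZN+1$. Place source mass $\mu_i^k$ at $(s_i,\alpha i+\beta k)$ and sink mass $\nu_j^k$ at $(t_j,\alpha j+\beta k)$.

For a source and a sink with the same index $k$, the lifted cost is
$$d_{\mathbb G}(s_i,t_j)+\alpha^2(i-j)^2=Q_{ij}+\big[Z(N-i)+\alpha^2i^2\big]+\alpha^2j^2\le ZN.$$
For different indices, it is at least $(\beta-\alpha N)^2>mZN$. All costs are nonnegative, so an integral optimal plan never mixes indices. The terms depending only on $i$ or only on $j$ are fixed by the marginals. Hence $\mathrm{LT}$ equals $\sum_k\mathrm{OT}_Q(\mu^k,\nu^k)$ plus a known constant.

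Lemma 5.1 adds at most $2N^2$ leaves and preserves planarity.

**Negative triangles.** Apply the construction, with $2N$ in place of $N$, to
$$Q=\begin{pmatrix}Q^1&-Q^2\\-Q^3&0\end{pmatrix},\qquad \mu^k=\nu^k=\sum_{i\le N}\delta_i+N\delta_{N+k}\quad(1\le k\le N).$$
The remaining measures are zero. The extra atom is the reservoir of Caffarelli and McCann (2010).

A plan for the $k$-th pair is determined by its upper-left block $\gamma$. This block can be any nonnegative matrix with row and column sums at most one. The cost of the plan is
$$-\sum_iQ^2_{ik}-\sum_jQ^3_{kj}+\sum_{i,j}\gamma_{ij}\,(Q^1_{ij}+Q^2_{ik}+Q^3_{kj}).$$
The minimum of the last sum is negative if index $k$ belongs to a negative triangle, and is zero otherwise. The sum of the $N$ optimal values therefore decides the problem. ∎

#### A.2.10 Proof of Theorem 5.4

Consider a digraph with $M$ arcs and no isolated nodes. We may assume that $M$ is large.

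**From cycles to distances.** This step is standard (Alon et al., 1995; Dalirrooyfard et al., 2022). Color the nodes independently and uniformly with $0,\dots,k-1$. Keep only the arcs that increase the color by one modulo $k$. A fixed $k$-cycle survives with probability at least $k^{-k}$.

Split each node of color zero into two nodes. The first lies in layer $0$ and keeps the outgoing arcs. The second lies in layer $k$ and keeps the incoming arcs. Every other node lies in the layer given by its color. A forward path between the two copies of a node is a $k$-cycle.

Put $q=\lceil M^{(1+\xi)/2}\rceil$. Partition the pairs of copies into $O(M^{(1-\xi)/2})$ groups of size at most $q$. We test each group with one transport computation.

**The graph of a group.** Let the group be $(s_i,t_i)$ for $1\le i\le g$, where $g\le q$. Add nodes $s_i'$ in layer $0$ and $t_i'$ in layer $k$. Add new paths of $k$ edges from $s_i'$ to $t_i'$, from $s_i$ to $t_i'$, and from $s_i'$ to $t_i$.

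To make the graph connected, join a new node to every existing node by a new path of $k$ edges. Forget directions and give all edges length one. Every distance from layer $0$ to layer $k$ is at least $k$. Moreover, $d_{\mathbb G}(s_i,t_i)=k$ exactly when a surviving $k$-cycle passes through the corresponding node.

Give $s_i,t_i$ the height $3i$, and $s_i',t_i'$ the height $3i+1$. Attach a pendant path to each of these nodes, with a unit mass at its far end:

- at a node $s_i$ or $s_i'$ of height $\sigma$, the path has length $\sigma$ and the mass belongs to $\mu$;
- at a node $t_i$ or $t_i'$ of height $\tau$, the path has length $3q+2-\tau$ and the mass belongs to $\nu$.

With edges of length at most $\lfloor M^\xi\rfloor$, these paths need $O(q+q^2/M^\xi)=O(M)$ edges. Pad the graph with one more pendant path so that $n=\Theta_k(M)$, $n\ge M$ and $|E|\le2n$.

**The transport value.** We name each mass after the node to which its path is attached. Put $P=3q+2+k$ and
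$$\varphi(t)\triangleq(P+t)^p-P^p-pP^{p-1}t,\qquad\eta\triangleq\varphi(1)+\varphi(-1).$$
The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. For fixed $t\ne0$ and $P\to\infty$, we have $\varphi(t)\sim\binom p2P^{p-2}t^2$. For large $M$ this gives $\eta=\Theta(P^{p-2})$ and $\varphi(\pm2)\ge\eta$. By convexity, $\varphi(t)\ge\eta$ whenever $|t|\ge2$.

A source and a sink of heights $\sigma,\tau$ are at distance $P+\sigma-\tau+e$. Here $e\ge0$ is the amount by which the distance between their attachment nodes exceeds $k$. Define the adjusted cost
$$c'\triangleq(P+\sigma-\tau+e)^p-P^p-pP^{p-1}(\sigma-\tau).$$
Then $c'\ge\varphi(\sigma-\tau)$, with equality when $e=0$. The source and sink heights have the same sum, so the optimal adjusted cost is $\mathcal W_p^p-2gP^p$.

Matching $s_i$ with $t_i'$ and $s_i'$ with $t_i$ for all $i$ has adjusted cost $g\eta$. Suppose that $d_{\mathbb G}(s_i,t_i)=k$ for some $i$. For that index we can instead match $s_i$ with $t_i$ and $s_i'$ with $t_i'$. The optimum is then at most $(g-1)\eta$.

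Suppose now that there is no such index. Assign the potential $\varphi(-1)$ to each $s_i$, the potential $\varphi(1)$ to each $t_i$, and zero to the primed masses. These potentials are dual feasible for $c'$:

- For $(s_i,t_i)$, we have $c'\ge(P+1)^p-P^p\ge\eta$.
- For the other three pairs with the same index, the constraint holds with equality.
- For different indices, $|\sigma-\tau|\ge2$, so $c'\ge\eta$.

The optimum is therefore $g\eta$.

Computing $\mathcal W_p^p$ to the inverse-polynomial accuracy $\min\{1,\eta/3\}$ distinguishes the two cases. Testing all groups for $O(k^k)$ independent colorings takes time $\tilde O(M^{\theta+(1-\xi)/2})$ and succeeds with probability at least $2/3$. If $\theta<(3+\xi)/2$, this exponent is below two and independent of $k$, which contradicts the $k$-cycle hypothesis. ∎
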